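# A SHORT CONVERGENCE PROOF FOR PARALLEL CONSTRAINT DISTRIBUTION IN QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence of the parallel constraint distribution algorithm of Ferris and Mangasarian, for feasible strongly convex quadratic programs, is derived from a single inequality. No matrix-splitting convergence theorem, error bound or descent argument is used. The step-size $\lambda\in(0,2)$ is assumed to make $B-\lambda M/2$ positive definite, where $B$ and $M$ are the matrices of the dual splitting. When each constraint block has linearly independent rows, this covers every step-size in the original theorem except possibly the largest. Whenever that step-size is not covered, the algorithm cycles on suitable data. An example in one variable shows that this case occurs.

**Key words.** Parallel Optimization, Quadratic Programs, Linear Complementarity, Fejér Monotonicity

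**Abbreviated title.** Convergence of Constraint Distribution

## 1. Introduction.

The subject of this paper is the feasible quadratic program

$$\begin{array}{ll}\text{minimize} & c^Tx+\frac12x^TQx\\ \text{subject to} & A_lx\le a_l,\quad l=1,\dots,k\end{array}\tag{1.1}$$

where $Q\in\mathbb R^{n\times n}$ is symmetric positive definite and $A_l\in\mathbb R^{m_l\times n}$. In the parallel constraint distribution (PCD) algorithm of Ferris and Mangasarian [7], processor $l$ keeps block $l$ as a constraint and moves the other blocks into its objective. Their main result [7, Theorem 2.4], written for $k=3$, asserts that the primal and dual iterates converge from any starting point, provided that each $A_l$ has linearly independent rows and the step-size satisfies

$$0<\lambda\le\min\{1,\ 2\mu_{\min}(B)/\mu_{\max}(M)\}.\tag{1.2}$$

Here $B$ and $M$ are symmetric matrices defined in (2.7) below, and $\mu_{\min},\mu_{\max}$ denote extreme eigenvalues. Their proof recasts the algorithm as a splitting method for a linear complementarity problem (LCP). It then invokes a theorem of Luo and Tseng [11], which carries the difficulty: the LCP may have an unbounded set of solutions, and the whole sequence must be shown to converge.

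In Section 2 we prove convergence directly, for any $k$, whenever $0<\lambda<2$ and $B-\lambda M/2$ is positive definite (Theorem 2.3). The idea is to expand the complementarity conditions about the midpoint of two successive iterates. One line then shows that the distance to every dual solution is nonincreasing in the norm of the matrix $B+(1-\lambda)M$. Positive definiteness of $B-\lambda M/2$ is also what the proof in [7] needs, and that proof deduces it from (1.2). In Section 3 we show that the deduction can fail at the upper endpoint of (1.2), and that the printed theorem is then false. Theorem 2.3 covers every other case of it. We do not treat the separate result of [7] on general convex programs.

Other analyses of splitting methods are given in [5, 12, 14, 15], and further work on constraint distribution in [2, 6]. The theorem of [11] allows a nonsymmetric $B$, which our argument does not. For symmetric $B$ the iteration is a scaled gradient projection method. The shortest earlier argument known to us that applies over the whole step-size range is the quasi-Fejér analysis of that method [9], [3, Theorem 3.1]. It combines a descent inequality, a lower bound on the objective, a distance estimate with error terms, and the summability of those terms. It also assumes a nonnegative starting point. Inequality (2.12) below replaces all four steps and holds from any starting point.

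Proofs by a single distance inequality are known for smaller ranges. With $L=\mu_{\max}(B^{-1}M)$, our condition reads $\lambda L<2$. The usual forward-backward estimate, in the norm of $B$, requires $\lambda<2-L/2$, which is impossible when $L\ge4$ [4, Theorem 2.2], [10]. The norm of $B-M$ is used in [4, Theorem 2.4] when $L<1$. Closest to our argument is the projection and contraction inequality of He [8] (see also [10, Theorem 3.1]), which in the norm of $B+M$ gives $\lambda<2/(1+L)$. It has a continuous-time counterpart in [1]. We start from the same inequality as He. The midpoint expansion is borrowed from the energy method for two-level difference schemes [16], and the concluding subsequence argument is the standard one for Fejér monotone sequences. What we add is the combination, which yields a norm depending on $\lambda$ and with it the full range.

Our notation is as follows. The vector $v_+$ is the componentwise positive part of $v$. The relation $0\le v\perp w\ge0$ means $v\ge0$, $w\ge0$ and $\langle v,w\rangle=0$. We write (s)pd and (s)psd for (symmetric) positive definite and semidefinite, and $\|v\|_G^2=\langle v,Gv\rangle$ for spd $G$. The only optimization result we quote is the following. A differentiable strongly convex function has a unique minimizer on a nonempty polyhedron, and a point is that minimizer if and only if it satisfies the Karush–Kuhn–Tucker (KKT) conditions with some multiplier [13].

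## 2. Convergence of constraint distribution for quadratic programs.

Stack the blocks of (1.1) into $A\in\mathbb R^{m\times n}$ and $a\in\mathbb R^m$, and let $[u]_j\in\mathbb R^{m_j}$ denote block $j$ of $u\in\mathbb R^m$. Fix $\gamma>0$ and put

$$x(u)=-Q^{-1}(c+A^Tu),\qquad H=\gamma AQ^{-1}A^T,\qquad h=\gamma(AQ^{-1}c+a).\tag{2.1}$$

Then $H$ is spsd and

$$Hu+h=\gamma\,(a-Ax(u)).\tag{2.2}$$

Call $u$ an *optimal multiplier* if $0\le u\perp Hu+h\ge0$. By (2.2), this says that $(x(u),u)$ is a KKT point of (1.1). Hence optimal multipliers exist, and each satisfies $x(u)=x^*$, the unique solution of (1.1).

The algorithm maintains a $k\times k$ array $z$ of vectors $z_{jl}\in\mathbb R^{m_j}$, regarded as a point of $\mathbb R^{km}$. The entry $z_{jl}$ is the estimate held by processor $l$ of the multiplier of block $j$. As in [7], we write $s_l=z_{ll}$, and $t_{jl}=z_{jl}$ for $j\ne l$. The columns and the wrapped diagonals of the array are the following vectors in $\mathbb R^m$, with indices taken modulo $k$:

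$$\operatorname{col}_lz=(z_{1l},\dots,z_{kl}),\qquad \operatorname{diag}_\nu z=(z_{1,1+\nu},\dots,z_{k,k+\nu}),\qquad s=\operatorname{diag}_0z.$$

Given $z^i$, processor $l$ solves

$$\begin{array}{ll}\text{minimize} & c^Tx+\frac12x^TQx+\frac1{2\gamma}\sum_{j\ne l}\left\|\big(\gamma(A_jx-a_j)+p^i_{jl}\big)_+\right\|^2+\langle r^i_l,x\rangle\\ \text{subject to} & A_lx\le a_l\end{array}\tag{2.3}$$

where

$$r^i_l=A^T(s^i-\operatorname{col}_lz^i),\qquad p^i_{jl}=t^i_{jl}+\big[H(s^i-\operatorname{diag}_{l-j}z^i)\big]_j\quad(j\ne l).\tag{2.4}$$

This subproblem is feasible and strongly convex, so it has a KKT point $(x_l^{i+1},\bar s_l^{i+1})$. Complete the array $\bar z^{i+1}$ by setting

$$\bar t^{i+1}_{jl}=\big(\gamma(A_jx^{i+1}_l-a_j)+p^i_{jl}\big)_+\quad(j\ne l),\tag{2.5}$$

and let $d^i=\bar z^{i+1}-z^i$.

We first rewrite these conditions as an LCP, following [7]. Stationarity in (2.3) reads $c+Qx_l^{i+1}+A^T\operatorname{col}_l\bar z^{i+1}+r^i_l=0$. By (2.4) this is

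$$x^{i+1}_l=x(s^i+\operatorname{col}_ld^i).\tag{2.6}$$

Since $b=v_+$ if and only if $0\le b\perp b-v\ge0$, the remaining KKT conditions and (2.5) together say that $0\le\bar z^{i+1}\perp w\ge0$, where

$$w_{ll}=\gamma(a_l-A_lx_l^{i+1}),\qquad w_{jl}=\gamma(a_j-A_jx_l^{i+1})+\bar t^{i+1}_{jl}-p^i_{jl}\quad(j\ne l).$$

By (2.2) and (2.6), $\gamma(a_j-A_jx_l^{i+1})=[Hs^i+H\operatorname{col}_ld^i+h]_j$ for all $j$. By (2.4), $\bar t_{jl}^{i+1}-p^i_{jl}=d^i_{jl}+[H\operatorname{diag}_{l-j}z^i-Hs^i]_j$ for $j\ne l$. Therefore $w=Bd^i+Mz^i+q$, where, with $\delta_{jl}$ the Kronecker symbol,

$$(Bz)_{jl}=[H\operatorname{col}_lz]_j+(1-\delta_{jl})z_{jl},\qquad (Mz)_{jl}=[H\operatorname{diag}_{l-j}z]_j,\qquad q_{jl}=[h]_j.\tag{2.7}$$

Thus the KKT conditions of the subproblems, together with (2.5), are equivalent to (2.6) and

$$0\le z^i+d^i\ \perp\ Bd^i+Mz^i+q\ge0.\tag{2.8}$$

If the entries of $z$ are grouped by columns, $B$ is block diagonal with blocks $H+E_l$, where $E_l$ is the identity matrix with its $l$th diagonal block set to zero. If they are grouped by wrapped diagonals, $M$ is block diagonal with $k$ copies of $H$. So both matrices are spsd. Moreover, $z$ solves the LCP

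$$0\le z\ \perp\ Mz+q\ge0\tag{2.9}$$

exactly when each of its wrapped diagonals is an optimal multiplier. In particular, (2.9) has a solution.

**2.1. The PCD algorithm.** Choose a step-size $\lambda$ and any $z^0$. For $i=0,1,\dots$:

1. Form $r^i_l$ and $p^i_{jl}$ by (2.4).
2. For each $l$, find a KKT point $(x_l^{i+1},\bar s_l^{i+1})$ of (2.3), and form $\bar t^{i+1}_{jl}$ by (2.5).
3. Set $z^{i+1}=(1-\lambda)z^i+\lambda\bar z^{i+1}=z^i+\lambda d^i$.

**2.2. Remark.** For $k=3$ the wrapped diagonals are

$$(s_1,s_2,s_3),\qquad(t_{12},t_{23},t_{31}),\qquad(t_{13},t_{21},t_{32}).$$

Formulas (2.4) are then (2.15) and (2.16) of [7], and the algorithm is Algorithm 2.1 of [7]. Listing $z$ in the order above turns $B$ and $M$ into the matrices (2.7) and (2.18) of [7]. (A factor $\gamma$ is missing from the last expression for $H$ in (2.19) there.) The KKT assertion of [7, Theorem 2.4] refers to these three triples, as the end of its proof shows.

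**THEOREM 2.3 (CONVERGENCE OF PCD).** *Let (1.1) be feasible, $Q$ spd and $\gamma>0$. Suppose that $0<\lambda<2$ and that*

$$N:=B-\tfrac\lambda2M\quad\text{is positive definite.}\tag{2.10}$$

*Then, for any $z^0$, the iterates $z^i=(s^i_l,t^i_{jl})$ of Algorithm 2.1 converge to a limit $\hat z=(\hat s_l,\hat t_{jl})$. Each $x^i_l$ converges to the unique solution $x^*$ of (1.1), each $(x^*,\operatorname{diag}_\nu\hat z)$ is a KKT point of (1.1), and $p^i_{jl}\to\hat t_{jl}$ for all $j\ne l$.*

*Proof.* Put $\theta=1-\lambda/2>0$ and $G=N+\theta M$. Then $G$ is spd. Let $z^*$ be any solution of (2.9). Fix $i$, write $d=d^i$, and let

$$e=\tfrac12(z^i+z^{i+1})-z^*,\qquad\text{so that}\qquad z^i-z^*=e-\tfrac\lambda2d,\quad z^{i+1}-z^*=e+\tfrac\lambda2d.$$

If $0\le v\perp w\ge0$ and $0\le v'\perp w'\ge0$, then $\langle v-v',w-w'\rangle=-\langle v,w'\rangle-\langle v',w\rangle\le0$. Apply this to (2.8) and to (2.9) at $z^*$. The two differences are

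$$z^i+d-z^*=e+\theta d\qquad\text{and}\qquad Bd+M(z^i-z^*)=Nd+Me.$$

Hence

$$0\ \ge\ \langle e+\theta d,\ Nd+Me\rangle=\langle e,Gd\rangle+\theta\|d\|_N^2+\langle e,Me\rangle.\tag{2.11}$$

The last term is nonnegative, and $2\lambda\langle e,Gd\rangle=\|e+\frac\lambda2d\|_G^2-\|e-\frac\lambda2d\|_G^2$. Multiplying (2.11) by $2\lambda$ therefore gives

$$\|z^{i+1}-z^*\|_G^2+2\lambda\theta\,\|d^i\|_N^2\ \le\ \|z^i-z^*\|_G^2.\tag{2.12}$$

So $\{z^i\}$ is bounded and $d^i\to0$. Let $\hat z$ be an accumulation point of $\{z^i\}$. Passing to the limit in (2.8) along a subsequence shows that $\hat z$ solves (2.9), so we may take $z^*=\hat z$ in (2.12). Then $\|z^i-\hat z\|_G$ is nonincreasing and has a subsequence tending to zero. Hence $z^i\to\hat z$.

Since $\hat z$ solves (2.9), each $\operatorname{diag}_\nu\hat z$ is an optimal multiplier, and $x(\operatorname{diag}_\nu\hat z)=x^*$. This is the KKT assertion. By (2.6), $x_l^{i+1}\to x(\hat s)=x^*$. Finally, (2.2) shows that $H\operatorname{diag}_\nu\hat z=\gamma(a-Ax^*)-h$ does not depend on $\nu$, so (2.4) gives $p^i_{jl}\to\hat t_{jl}$. □

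## 3. The step-size range.

It remains to compare (2.10) with the hypotheses of [7]. Note that $B$ and $M$ do not depend on $c$ or $a$.

**THEOREM 3.1 (STEP-SIZES SATISFYING (1.2)).** *Let $Q$ be spd, let $\gamma>0$, and let each $A_l$ have linearly independent rows. Then $B$ is pd, and for each $\lambda$ satisfying (1.2) exactly one of the following holds.*

*(i) $N$ is pd, and the conclusions of Theorem 2.3 hold for every $c$, every $a$ for which (1.1) is feasible, and every $z^0$. This is always the case if $\lambda<2\mu_{\min}(B)/\mu_{\max}(M)$.*

*(ii) $N$ is singular, and there are $c$, $a$ and $z^0\ge0$ such that (1.1) is feasible and $z^i$ alternates between two distinct points.*

*Proof.* If $\langle y,(H+E_l)y\rangle=0$, then $[y]_j=0$ for $j\ne l$ and $A^Ty=0$. Thus $A_l^T[y]_l=0$, and $y=0$ by linear independence. So $B$ is pd. Next,

$$\mu_{\min}(N)\ge\mu_{\min}(B)-\tfrac\lambda2\mu_{\max}(M)\ge0,$$

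and the second inequality is strict if $\lambda<2\mu_{\min}(B)/\mu_{\max}(M)$. If $N$ is pd, Theorem 2.3 gives (i).

Otherwise $Nv=0$ for some $v\ne0$. Take $u\in\mathbb R^m$ with components so large that the array $z^*$ with all wrapped diagonals equal to $u$ satisfies

$$z^*\pm v\ge0,\qquad z^*\pm(1-2/\lambda)v\ge0.$$

Put $a=0$ and $c=-A^Tu$. Then (1.1) is feasible and $Hu+h=0$, so $Mz^*+q=0$. If $z^i=z^*\pm v$, the vector $d=\mp(2/\lambda)v$ satisfies

$$z^i+d\ge0,\qquad Bd+Mz^i+q=\mp(2/\lambda)Nv=0.$$

It therefore solves (2.8). By strong convexity and linear independence, each subproblem has only one KKT point, so $d^i=d$ and $z^{i+1}=z^*\mp v$. Starting from $z^0=z^*+v$ gives (ii). □

**3.2. Example.** Case (ii) does occur. Take $k=3$, $n=1$, $\gamma=1$ and

$$\text{minimize }\ \tfrac23x^2-72x\quad\text{subject to}\quad x\le0,\ x\le0,\ x\le0.$$

Every entry of $H\in\mathbb R^{3\times3}$ equals $3/4$, so $\mu_{\max}(M)=9/4$. The matrix $H+E_1$ has eigenvectors $(3,-1,-1)$, $(0,1,-1)$ and $(2,3,3)$, with eigenvalues $1/4$, $1$ and $3$. By symmetry, $\mu_{\min}(B)=1/4$. Hence (1.2) allows $\lambda=2/9$, and for this step-size $Nv=0$ for the array $v$ with $v_{ll}=3$ and $v_{jl}=-1$ for $j\ne l$.

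Start from $s^0_l=27$ and $t^0_{jl}=23$. The iterates are given in Table 1. Each row can be checked against (2.4), (2.5) and the stationarity condition $\frac43x-72+2\bar t+r+\bar s=0$.

| $i$ | $s^i_l$ | $t^i_{jl}$ | $r^i_l$ | $p^i_{jl}$ | $x^{i+1}_l$ | $\bar s^{i+1}_l$ | $\bar t^{i+1}_{jl}$ |
|---|---|---|---|---|---|---|---|
| even | 27 | 23 | 8 | 32 | 0 | 0 | 32 |
| odd | 21 | 25 | −8 | 16 | 0 | 48 | 16 |

TABLE 1. *A cycle at $\lambda=2/9$*

The multipliers do not converge, so the endpoint of (1.2) cannot be admitted in general. For this problem $L=9$, and Theorem 2.3 gives convergence for every $0<\lambda<2/9$.
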